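\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{axlist}
 {\begin{list}{}{\settowidth{\labelwidth}{(RCEA)xx}%
  \setlength{\leftmargin}{\labelwidth}\addtolength{\leftmargin}{\labelsep}%
  \setlength{\itemsep}{0pt}\renewcommand{\makelabel}[1]{##1\hfil}}}
 {\end{list}}
\newcommand{\Sq}{\mathbf{Sq}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\all}{\mathrm{all}}

\begin{document}

\title{On the Order of Conjuncts in Lewis' Axioms:\\
A Maximal Set of Flat Schemes\\ Compatible with Stalnaker's Thesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wen showed that in Lewis' conditional logics the axiom CSO and the
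interchange of equivalent antecedents can be recovered from cautious
monotonicity and cautious cut. This paper first shows that the recovery
depends on the order of two conjuncts in the cut axiom. With the usual
order, both axioms are compatible even with Stalnaker's Thesis for
arbitrarily nested conditionals. They remain so together with rational
monotonicity, centering, conditional excluded middle, and the interchange
of antecedents that are equivalent under left-to-right evaluation.
Then the paper proves that the example is optimal for schemes written
without nested conditionals. Over its base logic, every such scheme either
holds in the example or trivializes the Thesis, and a finite test decides
which. Finally, the paper shows that with the usual order of conjuncts,
Wen's axioms for $\mathbf{V}$ can be combined with simplification of
disjunctive antecedents without yielding strengthening of the antecedent.
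\end{abstract}

\section{Introduction}

\citet{Wen2019} axiomatized Lewis' logics $\mathbf{V}$ and $\mathbf{VC}$
without the rule of interchange of equivalent antecedents (RCEA) and without
the axiom CSO. He recovered both from two axioms corresponding to cautious
monotonicity and cautious cut, and concluded that they are hard to give up.
He also claimed that CSO follows from the axioms of \citet{Lewis1973}
without any interchange rule, once the axiom MOD is slightly reformulated.

How far can such recovery results be pushed? Wen's cut axiom RT has the
antecedent $\psi\land\varphi$, whereas the usual cautious cut (CT,
henceforth) has $\varphi\land\psi$. I will show that his result fails if RT
is replaced by CT, and that the claim about MOD is false, for the same
reason. His equivalence theorems are not affected.

The difference between RT and CT turns out to be large. Stalnaker's Thesis
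\citep{Stalnaker1970} says that
\[
P(\varphi>\psi)=P(\psi\mid\varphi)\quad\mbox{whenever }P(\varphi)>0.
\]
\citet{Lewis1976} showed that it cannot hold nontrivially throughout a class
of probability functions closed under conditionalization. For a single
function, which is my concern here, the answer depends on the logic.
\citet{Stalnaker1976} showed that his logic $\mathbf{C2}$ allows only
trivial functions; see \citet{HajekHall1994} for refinements. Two ways out
were found by \citet{vanFraassen1976}. One keeps $\mathbf{C2}$ and restricts
the nesting of conditionals in the Thesis; its logic is studied by
\citet{DorrMandelkern2024}. The other, developed further by
\citet{Bacon2015}, keeps the unrestricted Thesis and RCEA but drops CSO.
Then cautious monotonicity and cautious cut cannot both be kept.

I will give a third way. There is a logic $\Sq^{*}$ which contains the
axioms of \citet{Lewis1973} for $\mathbf{VC}$, conditional excluded middle,
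cautious and rational monotonicity, and CT, and for which every probability
function on conditional-free formulas extends to one satisfying the
unrestricted Thesis. The price is a restriction on RCEA, so $\Sq^{*}$ does
not contain the logics of van Fraassen and Bacon. Antecedents can still be
rewritten by all laws of left-to-right evaluation, but their conjuncts
cannot in general be permuted. If RT is added, the logic contains
$\mathbf{C2}$ and the Thesis becomes trivial.

The main result is a matching limit. Call a scheme \emph{flat} if no
conditional is nested in it. Its instances may be nested to any depth, and
all the axioms considered by Wen are flat. I will prove that every flat
scheme not derivable in $\Sq^{*}$ trivializes the Thesis, already over a
base system $\Sq$ given below. So $\Sq^{*}$ is the greatest flat extension
of $\Sq$ compatible with the Thesis, and it is decidable which flat schemes
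it contains. The earlier results just mentioned treat particular lists of
axioms, and I know of none that matches a tenability theorem with a
triviality theorem for all remaining flat schemes. I make no claim about
schemes that are not flat.

Finally, I will return to the axiom of simplification of disjunctive
antecedents (SDA), for which the order of conjuncts matters as well.

\section{Preliminaries}

Formulas are built from a countably infinite set $PV$ of variables and
$\top$ by $\neg$, $\land$ and $>$. Let $\bot=\neg\top$ and
$\varphi\lor\psi=\neg(\neg\varphi\land\neg\psi)$, and define $\to$ and
$\leftrightarrow$ as usual. The connectives $\land,\lor$ bind more tightly
than $>$. A \emph{term} is built from schematic letters $x,y,z,\ldots$ and
$\top$ by $\neg$ and $\land$. A \emph{flat scheme} is a Boolean combination
of terms and of conditionals $s>t$ between terms. Its \emph{instances} are
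obtained by substituting arbitrary formulas for the letters.

The following axioms and rules will be needed. The names follow
\citet{Wen2019} where he has them.
\begin{axlist}
\item[(PC)] Truth-functional tautologies and modus ponens
\item[(ID)] $x>x$
\item[(CM)] $(x>y\land z)\to(x>y)\land(x>z)$
\item[(CC)] $(x>y)\land(x>z)\to(x>y\land z)$
\item[(CV)] $(x>z)\land\neg(x>\neg y)\to(x\land y>z)$
\item[(CA)] $(x>z)\land(y>z)\to(x\lor y>z)$
\item[(AC)] $(x>y)\land(x>z)\to(x\land y>z)$
\item[(CT)] $(x>y)\land(x\land y>z)\to(x>z)$
\item[(RT)] $(x>y)\land(y\land x>z)\to(x>z)$
\item[(CSO)] $(x>y)\land(y>x)\to((x>z)\leftrightarrow(y>z))$
\item[(MOD)] $(x>\neg x)\to(y>\neg x)$
\item[(MOD$'$)] $(\neg x>x)\to(y>x)$
\item[(DAE)] $(x\lor y>x)\lor(x\lor y>y)\lor((x\lor y>z)\leftrightarrow(x>z)\land(y>z))$
\item[(PIE)] $(x>\neg y)\lor((x\land y>z)\leftrightarrow(x>(y\to z)))$
\item[(CMP)] $(x>y)\to(x\to y)$
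\item[(CS)] $x\land y\to(x>y)$
\item[(CEM)] $(x>y)\lor(x>\neg y)$
\item[(SDA)] $(x\lor y>z)\to(x>z)\land(y>z)$
\item[(RCK)] $\dfrac{\psi_{1}\land\ldots\land\psi_{n}\to\psi}
 {(\varphi>\psi_{1})\land\ldots\land(\varphi>\psi_{n})\to(\varphi>\psi)}$ $(n\geq0)$
\item[(RCEA)] $\dfrac{\varphi\leftrightarrow\psi}{(\varphi>\chi)\leftrightarrow(\psi>\chi)}$
\item[(RCEC)] $\dfrac{\varphi\leftrightarrow\psi}{(\chi>\varphi)\leftrightarrow(\chi>\psi)}$
\end{axlist}
AC is cautious monotonicity and CV is rational monotonicity. Wen's systems
are
\[
\mathbf{V}'=\langle\mathrm{PC,ID,CM,CA,CV,AC,RT;RCEC}\rangle
\]
and $\mathbf{VC}'=\mathbf{V}'+\mathrm{CMP}+\mathrm{CS}$. He obtains CSO by
passing from $\varphi>\chi$ to $\varphi\land\psi>\chi$ by AC, and from there
to $\psi>\chi$ by RT. With CT, the conjuncts must be exchanged between the
two steps. \citet{KLM1990} do this explicitly, by their rule of left logical
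equivalence.

Now I define the part of RCEA that will be kept. Let $a$ be an assignment of
the values $0,1$ to letters, and write $t(a)$ for the value of the term $t$.
The set $R(t,a)$ of letters that $t$ \emph{reads} under $a$ is given by
$R(\top,a)=\emptyset$, $R(x,a)=\{x\}$, $R(\neg t,a)=R(t,a)$, and
\[
R(s\land t,a)=\begin{cases}
R(s,a) & \mbox{if }s(a)=0\\
R(s,a)\cup R(t,a) & \mbox{if }s(a)=1.
\end{cases}
\]
By induction, $t(b)=t(a)$ whenever $b$ agrees with $a$ on $R(t,a)$. So a
term that reads no letter under some assignment is constant. Terms $s$ and
$t$ are \emph{sequentially equivalent}, written $s\simeq t$, if $s(a)=t(a)$
and $R(s,a)=R(t,a)$ for all $a$.\footnote{This is equivalence in the
three-valued logic of \citet{McCarthy1963}, where $\neg u=u$,
$0\land v=0$, $1\land v=v$ and $u\land v=u$. Indeed, changing some values of
$a$ to $u$ gives $t$ the value $u$ if a letter in $R(t,a)$ is changed, and
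the value $t(a)$ otherwise. For equational axiomatizations, see
\citet{GuzmanSquier1990} and \citet{BergstraPonse2023}.} Double negation,
the De Morgan laws, associativity and idempotence hold for $\simeq$. So do
$x\land(x\lor y)\simeq x$ and
$x\land(y\lor z)\simeq(x\land y)\lor(x\land z)$. Commutativity does not.
Consider the family of flat schemes
\begin{axlist}
\item[(SEA)] $(s>z)\leftrightarrow(t>z)$, where $s\simeq t$ and $z$ is a new letter,
\end{axlist}
and let
\[
\Sq=\langle\mathrm{PC,ID,MOD,PIE,CMP,CS,CEM,SEA;RCK}\rangle.
\]
This is Lewis' 1973 system for $\mathbf{VC}$, in Wen's formulation of MOD,
with CEM added and the interchange rule replaced by SEA. An extension of
$\Sq$ by schemes is always closed under PC and RCK.

A \emph{probability function} maps formulas to $[0,1]$, gives tautologies
the value $1$, and is additive on truth-functionally incompatible formulas.
It is \emph{nontrivial} if three pairwise incompatible formulas have
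positive probability. It is a \emph{Stalnaker function for} a logic if it
gives all theorems the value $1$ and satisfies
$P(\varphi>\psi)=P(\varphi\land\psi)/P(\varphi)$ for all formulas
$\varphi,\psi$ with $P(\varphi)>0$. A logic is \emph{tenable} if it has a
nontrivial Stalnaker function.

\section{Graded Orderings}

In Stalnaker's semantics, all antecedents at a world are evaluated by one
ordering. I allow several orderings, and let the letters read by an
antecedent determine which is used.

A \emph{graded ordering} for the letters $x_{1},\ldots,x_{n}$ is a tuple
$\mathfrak{G}=(D,a,\rho,(\prec_{d})_{d\in\mathbb{N}})$, where
\begin{itemize}
\item $D$ is a set of assignments to these letters, and $a\in D$;
\item $\rho$ gives each letter a natural number, its \emph{grade};
\item each $\prec_{d}$ is a linear order of $D$ with least element $a$.
\end{itemize}
For a term $t$, let $\rho(t)$ be the greatest grade of a letter in $R(t,a)$,
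or $0$ if this set is empty. Let $\sel(t)$ be the $\prec_{\rho(t)}$-least
member of $D$ satisfying $t$, if there is one. A term is true in
$\mathfrak{G}$ if $a$ satisfies it. A conditional $s>t$ is true in
$\mathfrak{G}$ if $\sel(s)$ is undefined or satisfies $t$. Boolean
combinations are evaluated classically. A flat scheme is
\emph{graded-valid} if it is true in all graded orderings for its letters.

Terms that read no letter are constant. Hence only the relative size of the
grades of the letters, and the orders indexed by those grades, affect truth.
So we may assume that the grades lie in $\{1,\ldots,n\}$ and ignore the
other orders. This leaves finitely many graded orderings to check, and
graded validity is decidable.

\begin{prop}
\label{prop:axioms}The schemes
$\mathrm{ID}$, $\mathrm{CM}$, $\mathrm{CC}$, $\mathrm{CV}$, $\mathrm{AC}$,
$\mathrm{CT}$, $\mathrm{MOD}$, $\mathrm{MOD}'$, $\mathrm{DAE}$,
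$\mathrm{PIE}$, $\mathrm{CMP}$, $\mathrm{CS}$, $\mathrm{CEM}$ and
$\mathrm{SEA}$ are graded-valid. The schemes $\mathrm{RT}$, $\mathrm{CSO}$,
$\mathrm{CA}$ and $\mathrm{SDA}$ are not.
\end{prop}
\begin{proof}
When $\sel(t)$ is defined, it is a single assignment satisfying $t$. This
gives ID, CM, CC, CEM and DAE. It is undefined only if no member of $D$
satisfies $t$, which gives MOD and MOD$'$. It is $a$ if $t(a)=1$, which
gives CMP and CS. If $s\simeq t$, then $\rho(s)=\rho(t)$, and $s,t$ are
satisfied by the same assignments. This gives SEA.

For CV, AC, CT and PIE, note first that if $\sel(x)$ is undefined, so is
$\sel(x\land y)$. It therefore suffices to show that $\sel(x\land y)=\sel(x)$
whenever $\sel(x)$ satisfies $y$. Consider the following cases:
\begin{enumerate}
\item $x(a)=1$. Then $\sel(x)=a$. So $a$ satisfies $x\land y$, and
$\sel(x\land y)=a$.
\item $x(a)=0$. Then $x\land y$ reads only $x$. So both terms use the same
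order, and its least member satisfying $x$ is its least member satisfying
$x\land y$.
\end{enumerate}

For the negative claims, write an assignment as the string of values of
$x,y,z$. Let $a=000$, $\rho(x)=\rho(z)=1$ and $\rho(y)=2$. First let $D$
consist of three assignments ordered by
\[
000\prec_{1}110\prec_{1}111,\qquad000\prec_{2}111\prec_{2}110.
\]
Then $\sel(x)=110$ and $\sel(y)=\sel(y\land x)=\sel(x\lor y)=111$. Hence RT,
CSO and SDA are false. Next take
\[
000\prec_{1}101\prec_{1}100,\qquad000\prec_{2}100\prec_{2}101.
\]
Then $\sel(x)=101$, $\sel(y)$ is undefined, and $\sel(x\lor y)=100$. Hence
CA is false.
\end{proof}

Let $\Sq^{*}$ be the extension of $\Sq$ by all graded-valid flat schemes.
The next two sections prove the two parts of the following theorem.

\begin{thm}
\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Every probability function on the conditional-free formulas
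extends to a Stalnaker function for $\Sq^{*}$.
\item[(b)] If a flat scheme is not graded-valid, then every nontrivial
Stalnaker function for $\Sq$ gives some instance of it probability less
than $1$.
\end{enumerate}
\end{thm}

\section{A Model for Stalnaker's Thesis}

The model uses two known ideas. A false antecedent selects the first world
verifying it in a sequence of independent trials, as in
\citep{vanFraassen1976}. More complex antecedents use fresh trials, as with
the ranks in \citep{Bacon2015}. The new point is that the complexity of an
antecedent is measured separately at each world, and only on the part that
is read there. So where $\varphi$ is false, $\varphi$ and $\varphi\land\psi$
use the same trials, however complex $\psi$ is.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The given function determines a Borel probability measure $\mu$ on
$\{0,1\}^{PV}$. Let $N$ be the tree of finite sequences of pairs
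$(d,i)\in\mathbb{N}^{2}$. A \emph{world} is a map $w:N\to\{0,1\}^{PV}$. Give
the set of worlds the product measure $\lambda=\mu^{N}$. For $\nu\in N$, the
subtree $w_{\nu}$ is the world $\nu'\mapsto w(\nu\nu')$. \emph{Row $d$} of
$w$ is the sequence $w_{(d,0)},w_{(d,1)},\ldots$. The root label and the
worlds $w_{(d,i)}$ are mutually independent, and each $w_{(d,i)}$ has
distribution $\lambda$.

Define truth at $w$ and a number $g(\varphi,w)$ by simultaneous recursion.
\begin{itemize}
\item A variable has the value given by the root label, and $\top$ is true.
For these formulas $g=0$.
\item $\neg\varphi$ is evaluated classically, and
$g(\neg\varphi,w)=g(\varphi,w)$.
\item If $\varphi$ is true at $w$, then both $\varphi\land\psi$ and
$\varphi>\psi$ have the truth value of $\psi$ at $w$. For both,
$g=\max(g(\varphi,w),g(\psi,w))$.
\item If $\varphi$ is false at $w$, let $d=g(\varphi,w)$. Then
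$\varphi\land\psi$ is false, with $g=d$. The formula $\varphi>\psi$ has
$g=d+1$. It is true iff $\psi$ is true at the first member of row $d$ at
which $\varphi$ is true, or there is no such member.
\end{itemize}
Let $[\varphi]$ be the truth set of $\varphi$. Let $\mathcal{F}_{d}$ be the
$\sigma$-algebra generated by the root label and the rows $0,\ldots,d-1$.

First, I show by induction on $\varphi$ that for all $d$,
\begin{equation}
\{w\in[\varphi]\mid g(\varphi,w)=d\}\in\mathcal{F}_{d}\quad\mbox{and}\quad
\{w\notin[\varphi]\mid g(\varphi,w)=d\}\in\mathcal{F}_{d}.\label{eq:meas}
\end{equation}
Note that (\ref{eq:meas}) makes $[\varphi]$ measurable. The first two
clauses are immediate. The third contributes finite unions of intersections
of sets in $\mathcal{F}_{c}$ and $\mathcal{F}_{c'}$, where $\max(c,c')=d$.
For a conjunction, the fourth contributes a set in $\mathcal{F}_{d}$ by the
induction hypothesis. For a conditional with $g=d$, it contributes the
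intersection of a set in $\mathcal{F}_{d-1}$ with a measurable condition on
row $d-1$. This proves (\ref{eq:meas}).

Put $P(\varphi)=\lambda([\varphi])$. This extends the given function. Next,
I verify the Thesis. Suppose $P(\varphi)>0$, and let $E_{d}$ be the second
set in (\ref{eq:meas}). The probability that row $d$ has a member verifying
$\varphi$, and that the first such member verifies $\psi$, is
\[
\sum_{i\geq0}(1-P(\varphi))^{i}P(\varphi\land\psi)=P(\psi\mid\varphi).
\]
The probability that it has no such member is $0$. By (\ref{eq:meas}),
$E_{d}$ is independent of row $d$. Hence
\[
P(\varphi>\psi)=P(\varphi\land\psi)+\sum_{d}\lambda(E_{d})P(\psi\mid\varphi)
=P(\psi\mid\varphi),
\]
since $\sum_{d}\lambda(E_{d})=1-P(\varphi)$.

It remains to show that the theorems of $\Sq^{*}$ have probability $1$. Let
$W$ consist of the worlds $w$ such that for every $\nu\in N$,
\begin{enumerate}
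\item no formula of probability $0$ is true at $w_{\nu}$, and
\item every formula of positive probability is true somewhere in every row
of $w_{\nu}$.
\end{enumerate}
These are countably many conditions of probability $1$, so $\lambda(W)=1$.
Moreover, $W$ is closed under subtrees. At $w\in W$, an antecedent selects
at most one world, which lies in $W$ and does not depend on the consequent.
So the formulas true throughout $W$ are closed under PC and RCK. By
Proposition~\ref{prop:axioms}, it now suffices to show that they include all
instances of graded-valid schemes.

Fix $w\in W$ and a substitution $x_{j}\mapsto\varphi_{j}$, and write $t^{*}$
for the resulting instance of a term $t$. The \emph{type} of a world is the
assignment giving each $x_{j}$ the value of $\varphi_{j}$ there. Let $D$ be
the set of types of positive probability, and $a$ the type of $w$. By the
definition of $W$, we have $a\in D$, and the types occurring in any row of
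$w$ are exactly those in $D$. Let $\prec_{d}$ put $a$ first and order the
other types by their first occurrence in row $d$. Let
$\rho(x_{j})=g(\varphi_{j},w)$. This defines a graded ordering
$\mathfrak{G}$, and $g(t^{*},w)=\rho(t)$ by induction on $t$.

If $t(a)=1$, then $t^{*}$ selects $w$, whose type is $a=\sel(t)$. If
$t(a)=0$, then $t^{*}$ selects the first world in row $\rho(t)$ whose type
satisfies $t$. This world exists iff $\sel(t)$ is defined, and then its type
is $\sel(t)$. So the instance of a flat scheme is true at $w$ iff the scheme
is true in $\mathfrak{G}$.
\end{proof}

Conditional-free antecedents always use row $0$. So if no antecedent in a
formula contains a conditional, the formula is evaluated as in the ordinary
Stalnaker model in which $w$ has the ordering $w,w_{(0,0)},w_{(0,1)},\ldots$,
with repetitions deleted. Thus the model also verifies every theorem of
$\mathbf{C2}$ of that form.

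\section{Triviality of All Other Flat Schemes}

To prove Theorem~\ref{thm:main}(b), I will show that every graded ordering
occurs with positive probability under any nontrivial Stalnaker function.
The plan is to define several orderings by means of conditionals, each with
antecedents that read all the facts about the previous orderings. The Thesis
forces a new ordering to begin, with high probability, in places which the
previous ones have not used. These places can then be labelled at will.

Fix a nontrivial Stalnaker function $P$ for $\Sq$. It determines a Borel
probability measure, also written $P$, on the space of truth-value
assignments to the variables and the formulas of the form $\varphi>\psi$.
Formulas are events in this space. Since the language is countable, almost
surely all theorems of $\Sq$ are true together.

A \emph{state description} of a finite list of formulas is a conjunction
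which contains each entry or its negation, in the order of the list. The
first lemma is a splitting argument of a familiar kind; compare
\citet{Hall1994}.

\begin{lem}
\label{lem:split}For every $\varepsilon>0$, there is a finite list of
formulas whose state descriptions all have probability at most
$\varepsilon$.
\end{lem}
\begin{proof}
Choose exclusive and exhaustive formulas $A_{1},A_{2},A_{3}$, each of
probability at least $\delta>0$. Suppose $E$ truth-functionally implies
$A_{1}$, and let $\eta=(\neg E>A_{2})$. By CMP and CS,
$P(\neg E\land\eta)=P(A_{2})$. By the Thesis, $P(\eta)=r$, where
$r=P(A_{2})/P(\neg E)$. Hence
\[
P(E\land\eta)=r-rP(\neg E)=rP(E).
\]
We have $r\geq P(A_{2})\geq\delta$ and $1-r\geq P(A_{3})\geq\delta$. So
$\eta$ splits $E$ into two parts of probability at most $(1-\delta)P(E)$.
The same argument applies if $E$ implies $A_{2}$ or $A_{3}$. Starting from
$A_{1},A_{2},A_{3}$, split all parts repeatedly until they have probability
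at most $\varepsilon$. Then list the $A_{i}$ and all the formulas $\eta$
used.
\end{proof}

A \emph{test} consists of a tautologous term $\pi$ and finitely many terms,
called its \emph{cases}, such that under each assignment exactly one case is
true, and every letter read by any case is read by $\pi$. A set $X$ of cases
will also stand for their disjunction, which is $\bot$ if $X$ is empty. For
$Y\subseteq X$ we have
\begin{equation}
(\pi\land X)\land Y\simeq\pi\land Y,\label{eq:test}
\end{equation}
since both sides have the value of $Y$ and read exactly what $\pi$ reads. In
the next two lemmas, formulas have been substituted for the letters of a
test, and $K$ is the set of its cases of positive probability.

\begin{lem}
\label{lem:order}Almost surely there is an enumeration $o_{1},o_{2},\ldots$
of $K$, determined by the truth values of the formulas $\pi\land X>e$ for
sets of cases $X$ and cases $e$, with the following properties.
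\begin{enumerate}
\item If $X,Y$ are sets of cases and $X\cap K\neq\emptyset$, then
$\pi\land X>Y$ is true iff the first $o_{i}$ in $X$ belongs to $Y$.
\item $o_{1}$ is the true case.
\end{enumerate}
For $e\in X\subseteq K$, the probability that $e$ is the first $o_{i}$ in
$X$ is $P(e)/P(X)$.
\end{lem}
\begin{proof}
Let $X\cap K\neq\emptyset$. By the Thesis, almost surely $\pi\land X>\bot$
is false, and so is $\pi\land X>e$ for each case $e\notin X\cap K$. By RCK
and CEM, the formulas $\chi$ for which $\pi\land X>\chi$ is true then form a
maximal truth-functionally consistent set. This set contains exactly one
case $c(X)$, which lies in $X\cap K$. It contains $Y$ iff $c(X)\in Y$.

Suppose $c(X)\in Y\subseteq X$. Then the following formulas are true:
\begin{enumerate}
\item $\neg(\pi\land X>\neg Y)$\hfill since $c(X)\in Y$
\item $\pi\land X>(Y\to c(X))$\hfill definition of $c(X)$, RCK
\item $(\pi\land X)\land Y>c(X)$\hfill lines 1 and 2, PIE
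\item $\pi\land Y>c(X)$\hfill line 3, SEA with (\ref{eq:test})
\end{enumerate}
Hence $c(Y)=c(X)$.

Put $o_{i}=c(K\setminus\{o_{1},\ldots,o_{i-1}\})$. If $o_{i}$ is the first
member of $X$ in this enumeration, then
$o_{i}\in X\cap K\subseteq K\setminus\{o_{1},\ldots,o_{i-1}\}$. Applying the
previous paragraph twice gives $c(X)=c(X\cap K)=o_{i}$. This proves the
first property. The true case almost surely lies in $K$, and then it is
$c(K)$ by CS. The final claim is the Thesis for $\pi\land X>e$.
\end{proof}

So the enumeration is a random order with the choice probabilities of
\citet{Luce1959}. These need not determine its distribution, and we cannot
assume that the later elements are independent of the first. But the
inclusion--exclusion formula of \citet{BlockMarschak1960} gives a bound
which is enough.

\begin{lem}
\label{lem:bound}Let $k\geq1$, and suppose every case has probability at
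most $1/(2k)$. Then $|K|\geq k$, and for distinct $e_{1},\ldots,e_{k}\in K$,
\[
P(o_{1}=e_{1},\ldots,o_{k}=e_{k})\leq M_{k}\prod_{i=1}^{k}P(e_{i}),
\qquad\mbox{where }M_{k}=2^{k}(k-1)!.
\]
\end{lem}
\begin{proof}
The first claim holds since $P(K)=1$. Write $p_{i}=P(e_{i})$ and
$U=\{e_{1},\ldots,e_{k-1}\}$. Let $B$ be the random set of predecessors of
$e_{k}$. For $V\subseteq U$, we have $B\subseteq V$ iff $e_{k}$ is first in
$K\setminus V$. So $P(B\subseteq V)=p_{k}/(1-P(V))$ by
Lemma~\ref{lem:order}. By inclusion--exclusion,
\[
\begin{aligned}P(B=U) & =p_{k}\sum_{V\subseteq U}\frac{(-1)^{|U\setminus V|}}{1-P(V)}\\
 & =p_{k}\int_{0}^{p_{1}}\!\!\cdots\int_{0}^{p_{k-1}}
 \frac{(k-1)!}{(1-u_{1}-\cdots-u_{k-1})^{k}}\,du_{k-1}\cdots du_{1}.
\end{aligned}
\]
The second equality expresses an iterated difference of $1/(1-u)$ as an
integral of its $(k-1)$th derivative. As $P(U)\leq1/2$, the integrand is at
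most $M_{k}$. The event in the lemma implies $B=U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\sigma$ be a flat scheme in the letters $x_{1},\ldots,x_{n}$ which is
false in $\mathfrak{G}=(D,a,\rho,(\prec_{d}))$. Assume that the grades of
the letters lie in $\{1,\ldots,n\}$. Let $k=|D|$, and write the order
$\prec_{d}$ as
\[
a=a_{1}^{d}\prec_{d}a_{2}^{d}\prec_{d}\cdots\prec_{d}a_{k}^{d}.
\]
Choose $\varepsilon>0$ with $\varepsilon\leq1/(2k)$ and
$M_{k}n^{2}k^{2}\varepsilon<1$. Take a list $\Theta_{1}$ as in
Lemma~\ref{lem:split}, and call its state descriptions \emph{cells}. Fix a
cell $C_{0}$ with $P(C_{0})>0$.

\medskip{}
\noindent\emph{Step 1: the tests.} I define lists
$\Theta_{1}\subseteq\cdots\subseteq\Theta_{n}$, and a test for each level
$d=1,\ldots,n$. In speaking of reading and of $\simeq$, I treat each entry
of these lists as a separate letter. For a list $\Theta$, let $\all(\Theta)$
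be the conjunction of the formulas $\theta\lor\neg\theta$ for $\theta$ in
$\Theta$. It is a tautology, and always reads exactly $\Theta$. Given
$\Theta_{d}$, put
\[
\pi_{d}=\all(\Theta_{1})\land(\neg C_{0}\lor\all(\Theta_{d})).
\]
This tautology reads $\Theta_{d}$ if $C_{0}$ is true, and $\Theta_{1}$
otherwise. The cases of level $d$ are
\begin{itemize}
\item the cells other than $C_{0}$, and
\item the conjunctions $C_{0}\land\eta$, for the state descriptions $\eta$
of $\Theta_{d}$.
\end{itemize}
A case of the second kind reads beyond $\Theta_{1}$ only if $C_{0}$ is true.
So we have a test. Each case lies in a cell, namely itself or $C_{0}$, and
has probability at most $\varepsilon$. Obtain $\Theta_{d+1}$ by appending to
$\Theta_{d}$ all formulas $\pi_{d}\land X>e$, where $X$ is a set of cases of
level $d$ and $e$ is a case of level $d$.

Let $o_{1}^{d},o_{2}^{d},\ldots$ be the enumeration given by
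Lemma~\ref{lem:order} at level $d$, and let $Z_{i}^{d}$ be the cell in which
$o_{i}^{d}$ lies.

\medskip{}
\noindent\emph{Step 2: disjoint beginnings.} I claim that with positive
probability, $C_{0}$ is true and the cells $Z_{i}^{d}$, for $1\leq d\leq n$
and $2\leq i\leq k$, are different from each other and from $C_{0}$.

Say that level $d$ \emph{collides} if $C_{0}$ is true and, for some
$2\leq i\leq k$, the cell $Z_{i}^{d}$ belongs to
\begin{equation}
\{C_{0}\}\cup\{Z_{j}^{c}\mid c<d,\ 2\leq j\leq k\}\cup
\{Z_{j}^{d}\mid2\leq j<i\}.\label{eq:used}
\end{equation}
When $C_{0}$ is true, the true case $o_{1}^{d}$ fixes the truth values of
all entries of $\Theta_{d}$. By Lemma~\ref{lem:order}, it therefore fixes
the enumerations at all lower levels. So, outside a null set, the set
(\ref{eq:used}) is a function of $o_{1}^{d},\ldots,o_{i-1}^{d}$, and
collision at level $d$ is a property of the tuple
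$(o_{1}^{d},\ldots,o_{k}^{d})$.

The set (\ref{eq:used}) contains at most $nk$ cells, of total probability at
most $nk\varepsilon$. Hence the sum of $\prod_{j}P(e_{j})$ over the tuples
$(e_{1},\ldots,e_{k})$ that have $e_{1}$ in $C_{0}$ and collide at a given
position $i$ is at most $P(C_{0})\,nk\varepsilon$. Apply
Lemma~\ref{lem:bound}, and sum over the positions and the levels. The
probability that some level collides is at most
\[
M_{k}n^{2}k^{2}\varepsilon\,P(C_{0})<P(C_{0}).
\]
This proves the claim.

There are finitely many cells. So we can fix distinct cells
$C_{i}^{d}\neq C_{0}$, for $1\leq d\leq n$ and $2\leq i\leq k$, such that
the event
\[
Q:\quad C_{0}\mbox{ is true, and }o_{i}^{d}=C_{i}^{d}\mbox{ for all these }d,i
\]
has positive probability.

\medskip{}
\noindent\emph{Step 3: the instance.} Define a map $h$ from cells to $D$ by
$h(C_{i}^{d})=a_{i}^{d}$, and $h(C)=a$ for all other cells, including
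$C_{0}$. This is well defined by Step 2. For a term $t$ in
$x_{1},\ldots,x_{n}$, let $B_{t}$ be the disjunction of the cells $C$ such
that $h(C)$ satisfies $t$. Substitute
\[
x_{j}^{*}=\pi_{\rho(x_{j})}\land B_{x_{j}}
\]
for $x_{j}$. Then $t^{*}$ is truth-functionally equivalent to $B_{t}$ for
every term $t$. In particular, $t^{*}$ has the value $t(a)$ on $Q$.

Now I show that almost surely on $Q$, the formula $s^{*}>t^{*}$ has the
value that $s>t$ has in $\mathfrak{G}$. Consider the following cases:
\begin{enumerate}
\item $s(a)=1$. Then $s^{*}$ is true on $Q$. By CMP and CS, $s^{*}>t^{*}$
has the value $t(a)$, as required.
\item No member of $D$ satisfies $s$. Then $s^{*}$ is a contradiction. By ID
and RCK, $s^{*}>t^{*}$ is a theorem, and $s>t$ is true in $\mathfrak{G}$.
\item $s(a)=0$, and some member of $D$ satisfies $s$. Then $s$ is not
constant, so it reads a letter under every assignment. Let $d=\rho(s)$ and
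$\sel(s)=a_{i}^{d}$, where $i\geq2$.

Take any assignment to the entries of the lists, and let $C$ be its true
cell. Then $s^{*}$ reads the union of the sets read by the $x_{j}^{*}$ with
$x_{j}\in R(s,h(C))$. If $C\neq C_{0}$, each of these sets is $\Theta_{1}$.
If $C=C_{0}$, they are the $\Theta_{\rho(x_{j})}$ with $x_{j}\in R(s,a)$,
and their union is $\Theta_{d}$. Hence
\[
s^{*}\simeq\pi_{d}\land B_{s}.
\]
The cell $C_{0}$ does not occur in $B_{s}$, so $B_{s}$ is a disjunction of
cases of level $d$. On $Q$, the enumeration at this level starts with a case
in $C_{0}$ and continues with $C_{2}^{d},\ldots,C_{k}^{d}$. So its first
member in $B_{s}$ is $C_{i}^{d}$. By Lemma~\ref{lem:order} and SEA,
$s^{*}>C_{i}^{d}$ is true and $s^{*}>\bot$ is false. The cell $C_{i}^{d}$
implies $t^{*}$ if $t(a_{i}^{d})=1$, and implies $\neg t^{*}$ otherwise. By
RCK, $s^{*}>t^{*}$ has the value $t(a_{i}^{d})$, as required.
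\end{enumerate}
Thus $\sigma^{*}$ is almost surely false on $Q$, and
$P(\sigma^{*})\leq1-P(Q)<1$.
\end{proof}

\begin{cor}
\label{cor:greatest}For a set $\Sigma$ of flat schemes, $\Sq+\Sigma$ is
tenable iff every member of $\Sigma$ is graded-valid. Hence $\Sq^{*}$ is the
greatest tenable extension of $\Sq$ by flat schemes, and tenability is
decidable for finite $\Sigma$. A flat scheme is derivable in $\Sq^{*}$ iff
it is graded-valid.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main}(a) to a nontrivial function. This shows that
$\Sq^{*}$ and its sublogics are tenable. By Theorem~\ref{thm:main}(b), no
tenable extension of $\Sq$ contains all instances of a flat scheme that is
not graded-valid.
\end{proof}

Together with Proposition~\ref{prop:axioms}, this sorts all the axioms in
Wen's list. Each of RT, CSO, CA and SDA is untenable over $\Sq$, and all the
others are jointly tenable. It also shows exactly which Boolean laws may be
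applied to a whole antecedent.

\begin{cor}
Let $s,t$ be classically equivalent satisfiable terms, and $z$ a new letter.
Then $\Sq+((s>z)\to(t>z))$ is tenable iff $s$ and $t$ read the same letters
under every assignment that falsifies them.
\end{cor}
\begin{proof}
If they do, they select alike in every graded ordering. Otherwise, take a
falsifying assignment $a$ and a letter read under $a$ by just one of them.
Give it grade $2$, and all other letters grade $1$. Then
$\rho(s)\neq\rho(t)$. Let $D=\{a,b_{0},b_{1}\}$, where $b_{i}$ satisfies $s$
and gives $z$ the value $i$. Choose the two orders so that $\sel(s)=b_{1}$
and $\sel(t)=b_{0}$. Now apply Corollary~\ref{cor:greatest}.
\end{proof}

\begin{cor}
$\mathrm{CSO}$ is not derivable in
$\langle\mathrm{PC,ID,MOD,PIE;RCK}\rangle$, nor even in $\Sq^{*}$.
\end{cor}

This is immediate from Proposition~\ref{prop:axioms} and
Corollary~\ref{cor:greatest}. It corrects the remark in Section~2 of
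\citep{Wen2019} that MOD makes interchange dispensable in the derivation of
CSO.\footnote{The interchange is hidden in line 7 of part (c) in the proof
of his Proposition~3. The argument by analogy yields the antecedent
$\psi\land\varphi$, while the line has $\varphi\land\psi$. The proposition
stands, since the system in question has an interchange rule.}

\section{CA and SDA without CSO}

The logic $\Sq^{*}$ lacks CA, which Wen's systems contain. One may ask
whether CA restores his result when RT is replaced by CT. There is a similar
question about SDA. With RCEA, SDA yields strengthening of the antecedent,
$(x>z)\to(x\land y>z)$, and so its defenders have given up RCEA
\citep{Nute1980,Fine2012}. Wen objects that they must then also give up an
axiom such as AC or RT. Must they give up cautious monotonicity or cautious
cut in their usual form?

The answer to both questions is no. Let $\mathbf{V}^{\circ}$ and
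$\mathbf{VC}^{\circ}$ be $\mathbf{V}'$ and $\mathbf{VC}'$ with CT in place
of RT. Neither SEA nor the Thesis is assumed in this section.

\begin{prop}
\leavevmode
\begin{enumerate}
\item[(a)] $\mathbf{VC}^{\circ}+\mathrm{MOD}+\mathrm{PIE}+\mathrm{CEM}$ does
not derive $\mathrm{CSO}$, and is not closed under $\mathrm{RCEA}$.
\item[(b)] $\mathbf{V}^{\circ}+\mathrm{MOD}+\mathrm{PIE}+\mathrm{CMP}+\mathrm{SDA}$
does not derive strengthening of the antecedent.
\end{enumerate}
\end{prop}
\begin{proof}
Take the worlds $0,1,2$, with $[p]=\{1\}$ and $[q]=\{2\}$. Let $\varphi>\psi$
be true at $w$ iff $f(w,\varphi)\subseteq[\psi]$, where $f$ is defined by
recursion together with the truth sets. Put
$f(w,\varphi\land\psi)=f(w,\varphi)\cap[\psi]$ if this set is nonempty. For
a formula of the form $\varphi\lor\psi$, put
\[
f(w,\varphi\lor\psi)=\begin{cases}
\{w\} & \mbox{if }w\in[\varphi\lor\psi]\\
f(w,\varphi) & \mbox{if }w\notin[\varphi\lor\psi]\mbox{ and }[\varphi]\neq\emptyset\\
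f(w,\psi) & \mbox{otherwise}
\end{cases}
\]
in the model for (a), and $f(w,\varphi\lor\psi)=f(w,\varphi)\cup f(w,\psi)$
in the model for (b). In all remaining cases, $f(w,\varphi)$ is $\{w\}$ if
$w\in[\varphi]$, is empty if $[\varphi]$ is empty, and is $\{\min[\varphi]\}$
otherwise.

By induction, in both models $f(w,\varphi)$ is a subset of $[\varphi]$, is
empty only if $[\varphi]$ is empty, and contains $w$ if $w\in[\varphi]$.
This gives ID, MOD and CMP. Together with the clause for conjunction, it
gives PIE, CV, AC and CT. The clauses for disjunction give CA. The truth
condition gives CM, and shows that RCEC preserves truth at all worlds.

In the first model, $f(w,\varphi)$ has at most one element, so CEM and CS
hold. But $f(0,p\lor q)=\{1\}$ and $f(0,q\lor p)=\{2\}$. So $p\lor q>p$ is
true at $0$ and $q\lor p>p$ is false there, which refutes both CSO and RCEA.

In the second model, SDA holds. But $f(0,\top)=\{0\}$ and
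$f(0,\top\land p)=\{1\}$. So $\top>\neg p$ is true at $0$ and
$\top\land p>\neg p$ is false there.
\end{proof}

So a defender of SDA can keep cautious monotonicity, cautious cut and
rational monotonicity, provided that a supposition is always added on the
right. RT allows a supposition added on the left to be discharged, and
Wen's recovery of CSO depends on this.

\end{document}
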